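# Almost Sure Identifiability under Dependent Censoring Based on Gaussian Laguerre Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under dependent censoring, the observed law consists of two functions of one variable and does not determine the joint density of the latent times. We show that it does so almost surely under certain Gaussian priors of full support. We work in the Extended Generalized Marshall–Olkin (EGMO) model, without covariates and with ties recorded as events. The joint density is proportional to the square of a double Laguerre series with independent $\mathcal N(0,(jk)^{-r})$ coefficients, where $r\ge2$ is an integer. The common shock has any positive $C^r$ survival function. Within a set of densities of probability one, the observed law determines both the joint density and the law of the shock. The same holds for a class of Sturm–Liouville bases and, with one more derivative on the shock, for exponentials of integrated Brownian sheets. The posterior of the whole latent law is therefore consistent at prior-almost every parameter. The exceptional set depends on the prior, and no rate of convergence is claimed.

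**Keywords:** Dependent censoring; EGMO models; Identifiability; Square-root densities; Gaussian priors; Quadratic variation

## 1. Introduction

A right-censored observation reports the smaller of a survival time and a censoring time, and tells which of the two it is. When the times may be dependent, such data determine neither their joint law nor the survival function of interest (Tsiatis, 1975). The sharp bounds of Peterson (1976) describe what can be said without further assumptions.

Identification has been recovered by fixing the copula (Zheng and Klein, 1995), by taking the copula and both margins to be parametric (Czado and Van Keilegom, 2023), or by using covariates (Heckman and Honoré, 1989; Tedesco, 2026). The results without covariates apply to families that are far from dense in the set of all bivariate densities.

EGMO models add an independent common shock to a dependent pair of times (Pinto and Kolev, 2015; Helali, 2025). This creates a second difficulty. If ties are recorded as events, the shock is not identified even when the pair is independent (Escobar-Bach and Helali, 2024; Gueye et al., 2026). Chen and Gui (2026) identify it in parametric models.

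Fradi, Helali and Bousselmi (2026) leave the joint density unspecified. They expand its square root in Laguerre functions and maximize a likelihood over the sphere of coefficients. They assert that identifiability is recovered as the degrees grow. Tsiatis's theorem rules this out on the whole sphere, and a dimension count rules out identifiability at large fixed degrees (Section 3). The question left is whether the assertion can hold for *almost every* point of the infinite-dimensional sphere, under a Gaussian prior on the square root. Such priors were studied by Holbrook et al. (2020).

The usual account of Bayesian inference in unidentified models suggests that it cannot. The data reveal the observed law, and the posterior converges to the conditional prior given that law, which is expected to remain spread over the identified set (Poirier, 1998; Moon and Schorfheide, 2012). Neath and Samaniego (1996) derive the limiting posterior for competing risks under a Dirichlet process prior. Florens and Simoni (2021) point out that a prior can sometimes identify an otherwise unidentified parameter. We know of no such result for Gaussian priors under dependent censoring.

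In this paper we prove that the conditional prior is a point mass. Give the Laguerre coefficients independent $\mathcal N(0,(jk)^{-r})$ laws, with $r\ge2$ an integer, and let the shock have a positive $C^r$ survival function. Within a set of densities of probability one, the observed law then determines both margins, the copula and the shock (Theorem 1). The prior charges every Fisher–Rao ball, and its realizations can have any prescribed finite smoothness. Theorem 2 gives the same conclusion for logistic Gaussian priors (Leonard, 1978; van der Vaart and van Zanten, 2008) built on integrated Brownian sheets. Posterior consistency at prior-almost every parameter follows. On average over the prior, it also holds for truncated expansions whose degrees grow fast enough.

The proof of Theorem 1 has two steps. First, the quadratic variation of a derivative of an observed sub-density is a new functional of the hidden density. Iterating this operation gives the moduli of all coordinates of each hidden section. Second, a fourth-moment statistic that couples the two sub-densities gives their signs. The use of quadratic variation goes back to Lévy and Baxter (1956), and its power to reveal a hidden state is known in filtering (Crisan et al., 2009). We also use the total positivity argument of Gantmacher and Krein (2002) and the consistency argument of Doob (1949).

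These results do not contradict Tsiatis's theorem, because the competing laws lie outside the set of probability one. They also carry a warning: two Gaussian priors of full support can predict the data identically and become certain of different survival functions (Proposition 2).

Sections 2 and 3 describe the model and the obstacles to identification. Section 4 decomposes the sub-densities, and Section 5 states the main results. Section 6 discusses their scope. The proofs are in Section 7.

## 2. Model description and notations

Let $I=(a,b)$ with $0\le a<b\le\infty$. The pair $(X_1,X_2)$ has density $f$ on $I^2$ and joint survival function $\overline F_{1,2}$. The shock $X_3$ is independent of this pair and takes values in $(a,b]$, where the value $b$ means that no shock occurs. Set
$$T=\min(X_1,X_3),\qquad C=\min(X_2,X_3),\qquad Y=\min(T,C),\qquad \delta=\mathbf 1_{\{T\le C\}}.$$
Only $(Y,\delta)$ is observed. Let $\mathcal F_r$ be the set of distribution functions $F_3$ of $X_3$ for which $\overline F_3=1-F_3$ is positive and of class $C^r$ on $I$, and write $f_3=F_3'$. The parameter is $\theta=(f,F_3)$, with the distance
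$$d(\theta,\theta^*)=\|f-f^*\|_1+\|F_3-F_3^*\|_\infty .$$

Inner products and norms without a subscript are those of $\mathbb L^2$. The norm of the $\mathbb L^2$-Sobolev space of order $r$ on an interval $J$ is $\|\cdot\|_{r,J}$. For a nonzero $w\in\mathbb L^2(I^2)$, put
$$f_w=w^2/\|w\|^2,\qquad w^\top(x,y)=w(y,x).$$

## 3. Dependent properties

The survival functions of $Y$ and of $(T,C)$ are
$$\overline H(t)=\overline F_{1,2}(t,t)\overline F_3(t),\qquad \widetilde P(t,s)=\overline F_{1,2}(t,s)\overline F_3(t\vee s).\tag{1}$$
The observed sub-densities are
$$f_{Y,0}(t)=\overline F_3(t)\int_t^b f(x,t)\,dx,\qquad
f_{Y,1}(t)=\overline F_3(t)\int_t^b f(t,y)\,dy+f_3(t)\overline F_{1,2}(t,t).\tag{2}$$
Thus the data see $f$ only through its integrals over half-lines issued from the diagonal.

Truncation does not remove this difficulty. Suppose that $w$ is a Laguerre expansion with $m\times p$ coefficients. The two integrals in (2) are then $e^{-2t}$ times polynomials of degree at most $2(m+p-2)$. For fixed $F_3$, the observed law therefore depends on at most $4(m+p)-6$ continuous functions of the coefficients. When $mp-1>4(m+p)-6$, invariance of domain shows that the model is identifiable on no nonempty open subset of the sphere. In particular, the identifiability statement in Proposition 3 of Fradi et al. (2026) cannot hold for all degrees.

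**Definition 1.** A class $\Theta$ of parameters is *identifiable* if the following holds for every $\tau\in(a,b]$. Whenever two members of $\Theta$ have the same sub-densities almost everywhere on $(a,\tau)$, they have the same $F_3$ on $(a,\tau)$ and the same $f$ almost everywhere on $\{x\wedge y<\tau\}$.

The case $\tau=b$ is ordinary identifiability. The case $\tau<b$ covers limited follow-up and gives $\widetilde P(t,s)$ for $t,s<\tau$.

## 4. Sub-density decomposition

In this section we define the prior and extract information from (2), first on moduli and then on signs.

### 4.1 Gaussian series

Consider the following assumptions.

**(H₁)** The functions $(\phi_j)_{j\ge1}$ are smooth and form an orthonormal basis of $\mathbb L^2(I)$. They satisfy $L\phi_j=\lambda_j\phi_j$ with $0<\lambda_1\le\lambda_2\le\cdots$, where
$$Lu=-(\rho u')'+\zeta u,\qquad \rho,\zeta\in C^\infty(I),\quad\rho>0.$$
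The operator $L^{-1}:\phi_j\mapsto\phi_j/\lambda_j$ has kernel $u_-(x\wedge y)\,u_+(x\vee y)$, where $u_\pm$ are positive and continuous and $u_-/u_+$ is increasing.

**(H₂)** We have $\inf_j\lambda_j/j>0$, and $r\ge1$ is an integer with $\sum_j\lambda_j^{-r}<\infty$.

The main example is the Laguerre basis $\phi_j(x)=e^{-x/2}L_{j-1}(x)$ on $(0,\infty)$, with any $r\ge2$. Here $\rho(x)=x$, $\zeta(x)=x/4+1/2$ and $\lambda_j=j$. Integrating the identity $-\{xe^x(e^{-x/2}\phi_j)'\}'=je^{x/2}\phi_j$ twice gives
$$u_-(x)=e^{x/2},\qquad u_+(x)=e^{x/2}\int_x^\infty z^{-1}e^{-z}\,dz.$$
Another example is $\phi_j(x)=\sqrt2\sin((j-\frac12)\pi x)$ on $(0,1)$, with kernel $x\wedge y$ and any $r\ge1$.

With independent standard normal variables $Z_{jk}$, define
$$W(x,y)=\sum_{j,k\ge1}(\lambda_j\lambda_k)^{-r/2}Z_{jk}\,\phi_j(x)\phi_k(y).\tag{3}$$
In the second example with $r=1$, this is the Brownian sheet. The law of $W$ has full support in $\mathbb L^2(I^2)$, so the law of $f_W$ charges every Fisher–Rao ball of densities. The Cameron–Martin space of $W$ is $\mathcal H\otimes\mathcal H$, where
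$$\mathcal H=\Big\{u\in\mathbb L^2(I):\ \|u\|_{\mathcal H}^2=\sum_j\lambda_j^r\langle u,\phi_j\rangle^2<\infty\Big\}.$$

From now on $h$ tends to zero through negative powers of two, $t_l=lh$, and $\Delta_lu=u(t_{l+1})-u(t_l)$. Lemmas 1–4 assume (H₁) and (H₂).

**Lemma 1.** *Let $J\subset I$ be a compact interval.*

*(a) We have $\|u\|_{r,J}\lesssim\|u\|_{\mathcal H}$. Every $v\in C_c^\infty(I)$ belongs to $\mathcal H$, and $\langle u,v\rangle_{\mathcal H}=\langle u,L^rv\rangle$. The space $\mathcal H$ has a reproducing kernel $K$, and $x\mapsto K_x=K(x,\cdot)$ is of class $C^{r-1}$ with values in $\mathcal H$.*

*(b) The Gram matrix $\Sigma$ of the vectors $D_l=K^{(r-1)}_{t_{l+1}}-K^{(r-1)}_{t_l}$, $t_l\in J$, has operator norm $O(h)$. Uniformly in $l$,*
$$\Sigma_{ll}=h\rho(t_l)^{-r}+O(h^{3/2}).$$

We also write $K$ for the integral operator $L^{-r}$, whose kernel it is.

### 4.2 Joint density function decomposition

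For $t\in I$, define an operator $A_t$ on $\mathcal H$ by $\langle A_tu,v\rangle_{\mathcal H}=\int_t^b uv$.

**Lemma 2.** *The map $t\mapsto A_t$ is of class $C^r$ in trace norm. The nonzero eigenvalues $\mu_1(t)>\mu_2(t)>\cdots$ of $A_t$ are simple, and $\mu_i(t)\le\lambda_i^{-r}$. Unit eigenvectors $e_i^t\in\mathcal H$ can be chosen of class $C^r$ in $t$. Each function $e_i^t$ is smooth on $(t,b)$ and has a nowhere dense zero set in $I$. The functions $e_i^t/\sqrt{\mu_i(t)}$ form an orthonormal basis of $\mathbb L^2(t,b)$.*

For $w\in\mathbb L^2(I^2)$ and almost every $t$, we can therefore write
$$w(t,\cdot)=\sum_i c_i(t;w)\,e_i^t\ \text{ on }(t,b),\qquad c_i(t;w)=\frac1{\mu_i(t)}\int_t^bw(t,y)e_i^t(y)\,dy.\tag{4}$$
Define the moments
$$M_j(t;w)=\sum_i\mu_i(t)^j\,c_i(t;w)^2,\qquad j\ge1.$$
Only the first of them, $M_1(t;w)=\int_t^bw(t,y)^2dy$, appears in (2).

### 4.3 Recovery of the moduli

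**Definition 2.** The *bracket* of $u,v\in C^{r-1}(I)$ is the continuous function $[u,v]$, if there is one, such that
$$\sum_l\chi(t_l)\,\Delta_lu^{(r-1)}\,\Delta_lv^{(r-1)}\longrightarrow\int_I\chi\,[u,v]\qquad\text{for all }\chi\in C_c(I).$$

The bracket is a local operation. If $\gamma,\kappa\in C^r(I)$, then locally $\Delta_l(\gamma u+\kappa)^{(r-1)}=\gamma(t_l)\Delta_lu^{(r-1)}+O(h)$. Hence, when $[u,u]$, $[v,v]$ and $[u,v]$ exist, the Cauchy–Schwarz inequality gives
$$[\gamma_1u+\kappa_1,\ \gamma_2v+\kappa_2]=\gamma_1\gamma_2\,[u,v],\qquad \gamma_i,\kappa_i\in C^r(I).\tag{5}$$

**Lemma 3.** *Almost surely, $w=W$ has the following properties. The functions $c_i(\cdot\,;w)$ have continuous versions, and $c_1(t;w)\neq0$ for almost every $t$. The functions $M_j(\cdot\,;w)$ have $C^{r-1}$ versions, and*
$$[M_j,M_k]=4\rho^{-r}M_{j+k},\qquad j,k\ge1.\tag{6}$$

We always use these versions. By (6), the single function $M_1$ determines all the moments, and hence all the moduli $|c_i|$.

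### 4.4 Recovery of the signs

Call $(i,j,s,J)$ *admissible* if $s\in I$ is rational, $J\subset(s,b)$ is a compact interval with distinct rational endpoints, and $e_i^t(s)e_j^t(s)\ne0$ for all $t\in J$. There are countably many such quadruples. For each, fix a smooth $\chi$ with values in $[0,1]$, supported in the interior of $J$ and equal to one on an open interval $J'$. Put
$$\xi_k=\frac{c_k(s;w^\top)}{\sqrt{K(s,s)}},\qquad
\eta_{ik}=(-1)^r\sqrt{K(s,s)}\int_J\big\{\chi\,(e_k^s)^{(r)}\big\}^{(r)}(t)\,\frac{c_i(t;w)}{e_i^t(s)}\,dt,$$
define $\eta_{jk}$ in the same way, and set
$$R_N(w)=\sum_{k\le N}(\xi_k^2-1)\,\eta_{ik}\,\eta_{jk}.$$
This statistic uses only moduli from one side of the diagonal. It changes sign when exactly one of the two coordinates $c_i,c_j$ from the other side changes sign on $J$.

**Lemma 4.** *For each admissible quadruple there is a deterministic sequence $(N_l)$ such that, almost surely, $R_{N_l}(W)>0$ for all large $l$.*

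## 5. Identifiability and asymptotic properties

### 5.1 Almost sure identifiability

**Theorem 1 (Squared series).** *Under (H₁) and (H₂), there is a Borel set $\mathcal W\subset\mathbb L^2(I^2)\setminus\{0\}$ such that:*

*(a) $\mathbb P(w_0+W\in\mathcal W)=1$ for every $w_0\in\mathcal H\otimes\mathcal H$;*

*(b) the class $\{(f_w,F_3):\ w\in\mathcal W,\ F_3\in\mathcal F_r\}$ is identifiable.*

In particular, let $\psi$ be any finite expansion in the basis and let $\sigma>0$ be arbitrarily small. The density proportional to $(\psi+\sigma W)^2$ belongs almost surely to one identifiable class, which depends on neither $\psi$ nor $\sigma$.

The phenomenon is not confined to squares. Let $I=(0,1)$ and let $r\ge1$ be an integer. Let $W_r$ be the Brownian sheet integrated $r-1$ times in each variable. Its covariance is $K_r\otimes K_r$, where
$$K_r(x,y)=\frac1{(r-1)!^2}\int_0^{x\wedge y}(x-z)^{r-1}(y-z)^{r-1}dz.$$

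**Theorem 2 (Logistic Gaussian densities).** *There is a set $\mathcal W_r\subset C([0,1]^2)$ such that:*

*(a) almost surely, $w_0+W_r\in\mathcal W_r$ for all $w_0\in C^\infty([0,1]^2)$;*

*(b) the class of pairs $(f,F_3)$ with $f\propto e^{\sigma w}$, $w\in\mathcal W_r$, $\sigma>0$ and $F_3\in\mathcal F_{r+1}$ is identifiable.*

### 5.2 Estimation of the survival functions

Let $\Pi$ be a prior under which $f=f_{w_0+W}$ as in Theorem 1, or $f\propto e^{\sigma(w_0+W_r)}$ as in Theorem 2, with $w_0$ and $\sigma$ fixed. Let $F_3$ be independent of $f$, with any law carried by a Borel subset of $\mathcal F_r$ in the first case and of $\mathcal F_{r+1}$ in the second. Write $S_n=(Y_i,\delta_i)_{i\le n}$ for an i.i.d. sample.

In the first case, let $\Pi_{m,p}$ be the prior obtained by keeping only the terms $j\le m$, $k\le p$ of $w_0+W$. For the Laguerre basis, this is a prior on the coefficient sphere of Fradi et al. (2026).

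**Proposition 1 (Consistency).** *(a) For $\Pi$-almost every $\theta$, and almost surely under sampling from $\theta$,*
$$\int d(\theta^*,\theta)\,\Pi(d\theta^*\mid S_n)\longrightarrow0.$$

*(b) In the setting of Theorem 1, let $m=m_n$ and $p=p_n$ satisfy $n\sum_{j>m\wedge p}\lambda_j^{-r}\to0$. If $\theta$ is drawn from $\Pi$ and $S_n$ from $\theta$, then*
$$\mathbb E\int d(\theta^*,\theta)\,\Pi_{m,p}(d\theta^*\mid S_n)\longrightarrow0.$$

For the Laguerre basis, the condition in (b) reads $(m\wedge p)/n^{1/(r-1)}\to\infty$. By (1), the posterior means of $\overline F_T$, $\overline F_C$ and $\widetilde P$ converge in the supremum norm, in the same senses as in (a) and (b).

The limit depends on the covariance of the prior.

**Proposition 2 (Role of the prior).** *In the setting of Theorem 1, fix $t_0\in I$. There is a unitary operator $U$ on $\mathbb L^2(I^2)$ with the following properties. The prior $\Pi'$ obtained by replacing $w_0+W$ with the Gaussian field $U(w_0+W)$ gives the data the same law as $\Pi$. Almost surely under that law, the two posteriors of $\overline F_T(t_0)$ converge to distinct point masses.*

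## 6. Concluding remarks

For the priors studied here, two univariate sub-densities almost surely encode an entire bivariate density together with an unrecorded common shock. This gives a precise sense in which squared Laguerre expansions become identifiable in the limit. It also shows that a prior of full support need not retain any uncertainty about an unidentified parameter. By Proposition 2, a concentrated posterior is no evidence that the data alone determine the answer.

The results concern posteriors and do not establish consistency of the maximum likelihood estimator. No rate is proved. The reconstruction uses brackets of every depth, so convergence may be very slow. The proofs also use the product form of the covariance and its finite smoothness. Isotropic priors, analytic priors and more than two dependent times are not covered.

## 7. Appendix

### Appendix A. Proof of Lemma 1

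(a) Let $u$ be a finite combination of the $\phi_j$. Interior regularity for ordinary differential operators gives
$$\|u\|_{2r,J}\lesssim\|L^ru\|+\|u\|\lesssim\|L^ru\|.$$
Interpolation with $\|u\|_{0,J}\le\|u\|$ yields $\|u\|_{r,J}\lesssim\|u\|_{\mathcal H}$ on $\mathcal H$. For $v\in C_c^\infty(I)$, integration by parts gives $\langle L^rv,\phi_j\rangle=\lambda_j^r\langle v,\phi_j\rangle$, which proves the second claim. By the Sobolev embedding, the unit ball of $\mathcal H$ is locally bounded in $C^{r-1,1/2}$. This proves the claims about $K$.

(b) Enlarge $J$ slightly so that it contains all the grid intervals involved, and let $\mathbf 1_l$ be the indicator of $[t_l,t_{l+1}]$. We have $\langle D_l,u\rangle_{\mathcal H}=\int\mathbf 1_lu^{(r)}$. By (a),
$$\Big\|\sum_l z_lD_l\Big\|_{\mathcal H}^2\lesssim\Big\|\sum_lz_l\mathbf 1_l\Big\|^2=h\sum_lz_l^2 .$$
This is the bound on the operator norm. It also gives $\|D_l\|_{r,J}=O(h^{1/2})$.

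In the sense of distributions, $L^rD_l=(-1)^r\partial^r\mathbf 1_l$. Since $L^r$ is real and formally symmetric, it can be written $\sum_{k\le r}(-1)^k\partial^k(b_k\partial^k\,\cdot)$ with smooth $b_k$ and $b_r=\rho^r$. Integrating $r$ times on $J$, we find that $\rho^rD_l^{(r)}-\mathbf 1_l$ is the sum of a polynomial of degree less than $r$ and of iterated integrals of the functions $\pm b_kD_l^{(k)}$, $k<r$.

These integrals are uniformly $O(h^{1/2})$. The polynomial is then $O(h^{1/2})$ in $\mathbb L^2(J)$, and hence uniformly. Therefore
$$\Sigma_{ll}=\int\mathbf 1_lD_l^{(r)}=h\rho(t_l)^{-r}+O(h^{3/2}).\qquad\square$$

### Appendix B. Proof of Lemma 2

We have $A_t=\int_t^bK_y\otimes K_y\,dy$ and $\int_IK(y,y)\,dy=\sum_j\lambda_j^{-r}<\infty$. By Lemma 1, $A_t$ is of class $C^r$ in trace norm. It is dominated by the operator associated with $\int_Iuv$, whose eigenvalues are $\lambda_i^{-r}$. Hence $\mu_i(t)\le\lambda_i^{-r}$.

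The restriction map $\mathcal R:\mathcal H\to\mathbb L^2(t,b)$ has dense range, and $A_t=\mathcal R^*\mathcal R$. Its singular value decomposition gives the stated orthonormal basis. It also shows that the $\mu_i(t)$ are the eigenvalues of the kernel $K$ on $\mathbb L^2(t,b)$.

*Simplicity.* A kernel of the form in (H₁) is totally nonnegative, meaning that all its minors at increasing arguments are nonnegative (Karlin, 1968, Chapter 3). Identify antisymmetric functions of $n$ variables with functions on the ordered simplex. The $n$th exterior power of $L^{-1}$ then preserves positivity, and so does that of $K=L^{-r}$. The continuous kernel
$$K^{[n]}(x,y)=\det[K(x_i,y_j)]$$
is therefore nonnegative. It is positive for $x=y$, because $C_c^\infty(I)\subset\mathcal H$ makes the vectors $K_{x_i}$ linearly independent.

Consider this kernel on the connected set $\{t<x_1<\dots<x_n<b\}$. Its eigenvalues are the products $\mu_{i_1}\cdots\mu_{i_n}$ with $i_1<\dots<i_n$, where for now the $\mu_i$ are repeated according to multiplicity. Let $\Psi\neq0$ be an eigenfunction for the largest product $\Lambda$. It is continuous, being a finite combination of determinants of the $e_i^t$.

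The function $|\Psi|$ also maximizes the Rayleigh quotient, so it is an eigenfunction. By continuity and Fatou's lemma, for every $x$,
$$\Lambda|\Psi(x)|\ge\int K^{[n]}(x,y)|\Psi(y)|\,dy.$$
The zero set of $\Psi$ is thus open as well as closed, and so it is empty. An eigenspace of dimension at least two would contain a nonzero function with a zero. Hence $\Lambda$ is simple, which gives $\mu_n>\mu_{n+1}$.

*Regularity and zeros.* The spectral projections of simple isolated eigenvalues are of class $C^r$ in $t$. On the interval $I$, unit eigenvectors can then be chosen of class $C^r$. Testing the eigenvalue equation against $C_c^\infty(I)$ gives
$$\mu_i(t)\,L^re_i^t=\mathbf 1_{(t,b)}\,e_i^t .$$
This linear differential equation shows that $e_i^t$ is smooth on $(t,b)$. By uniqueness for its initial value problem, $e_i^t$ cannot vanish on an interval. $\square$

### Appendix C. Proof of Lemma 3

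Let $\varepsilon_k=\lambda_k^{-r/2}\phi_k$, an orthonormal basis of $\mathcal H$. Let $\mathbb W$ be the isonormal process on $\mathcal H\otimes\mathcal H$ with $\mathbb W(\varepsilon_j\otimes\varepsilon_k)=Z_{jk}$. Then
$$W(x,y)=\mathbb W(K_x\otimes K_y),\qquad c_i(t;W)=\mathbb W(K_t\otimes e_i^t).\tag{7}$$
Kolmogorov's criterion gives continuous versions of $c_i$ and of $t\mapsto W(t,\cdot)\in\mathbb L^2(I)$. The variance of $c_1(t;W)$ is $K(t,t)>0$, so Fubini's theorem gives $c_1\ne0$ almost everywhere.

*Step 1: quadratic variation.* Let
$$B_t=\sum_k\mathbb W(K_t^{(r-1)}\otimes\varepsilon_k)\,\varepsilon_k\in\mathbb L^2(I).$$
The covariance of $\langle u,\Delta_lB\rangle$ and $\langle v,\Delta_{l'}B\rangle$ is $\Sigma_{ll'}\langle u,Kv\rangle$. We claim that almost surely, for every compact $J\subset I$ and all continuous, compactly supported maps $\alpha,\alpha^*:I\to\mathbb L^2(I)$,
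$$\sum_{t_l\in J}\|\Delta_lB\|^2=O(1),\qquad
\sum_l\langle\alpha(t_l),\Delta_lB\rangle\langle\alpha^*(t_l),\Delta_lB\rangle\to\int_I\rho^{-r}\langle\alpha,K\alpha^*\rangle .\tag{8}$$

Fix $J,\alpha,\alpha^*$. By Lemma 1(b), the mean of the first sum is bounded and the mean of the second has the stated limit. By Isserlis's formula, both variances are $O(\sum_{l,l'}\Sigma_{ll'}^2)$. This is $O(h)$, since $\Sigma$ has $O(1/h)$ rows and operator norm $O(h)$. The Borel–Cantelli lemma proves (8) for a countable dense family of maps. The first bound in (8) extends the convergence to all maps simultaneously, including random ones.

*Step 2: linearization.* For $u,v\in\mathcal H$ and a trace class operator $A$ on $\mathcal H$, put
$$Q(u,v;A)=\sum_{k,k'}\langle A\varepsilon_k,\varepsilon_{k'}\rangle_{\mathcal H}\,\mathbb W(u\otimes\varepsilon_k)\,\mathbb W(v\otimes\varepsilon_{k'}).$$
This form is trilinear. The singular value decomposition of $A$ gives
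$$\{\mathbb E\,Q(u,v;A)^4\}^{1/4}\lesssim\|u\|_{\mathcal H}\|v\|_{\mathcal H}\|A\|_{\rm tr}.$$
We have $M_j(t)=Q(K_t,K_t;A_t^j)$. Differentiate this $r-1$ times in fourth mean by Leibniz's rule. Every resulting argument is locally Lipschitz in $t$, except $K_t^{(r-1)}$, whose increments are $O(h^{1/2})$. Kolmogorov's criterion and integration give a $C^{r-1}$ version of $M_j$. Moreover,
$$\Delta_lM_j^{(r-1)}=2Q(D_l,K_{t_l};A_{t_l}^j)+E_l,\qquad \mathbb E\,E_l^2=O(h^2).$$
When $r=1$, the term $Q(D_l,D_l;A_{t_l}^j)$ is part of $E_l$. Summing over the dyadic meshes shows that $\sum_{t_l\in J}E_l^2\to0$ almost surely.

Let $P_t$ be multiplication by $\mathbf 1_{(t,b)}$, and set
$$\alpha_j(t)=(P_tK)^{j-1}P_tW(t,\cdot)=\sum_i\mu_i(t)^{j-1}c_i(t)P_te_i^t.$$
The first expression shows that $\alpha_j$ is continuous with values in $\mathbb L^2(I)$. Since $KP_te_i^t=\mu_i(t)e_i^t$,
$$Q(D_l,K_{t_l};A_{t_l}^j)=\langle\alpha_j(t_l),\Delta_lB\rangle,\qquad \langle\alpha_j,K\alpha_k\rangle=M_{j+k}.$$
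Applying (8) after multiplication by cutoff functions proves (6). $\square$

### Appendix D. Proof of Lemma 4

Write $e_k=e_k^s$ and $\beta_k=\int\chi\,|e_k^{(r)}|^2$. Constants may depend on the quadruple, but not on $k$ or $N$.

*Step 1: covariances.* Let $v=K_s/\sqrt{K(s,s)}$, a unit vector of $\mathcal H$. The variables $\xi_k=\mathbb W(e_k\otimes v)$ are independent and standard normal. Put
$$y_i(t)=\sqrt{K(s,s)}\;e_i^t/e_i^t(s).$$
This is a $C^r$ map from $J$ to $\mathcal H$, and $\langle y_i(t),v\rangle_{\mathcal H}=1$. Define
$$\ell_k(u)=(-1)^r\int\{\chi e_k^{(r)}\}^{(r)}u.$$
For $u$ with $\|u\|_{r,J}<\infty$, this equals $\int\chi\,e_k^{(r)}u^{(r)}$.

By (7), $\eta_{ik}$ is $\ell_k$ applied to the process $t\mapsto\mathbb W(K_t\otimes y_i(t))$. The covariance of this process with $\xi_k$ is $e_k(t)$. Hence
$$\mathbb E\,\xi_k\eta_{ik}=\mathbb E\,\xi_k\eta_{jk}=\beta_k.\tag{9}$$

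Let $y_{il}(t)=\langle y_i(t),\varepsilon_l\rangle_{\mathcal H}$. The Sobolev space of order $r$ on $J$ is an algebra, so Lemma 1(a) gives
$$\mathbb E\,\eta_{ik}^2=\sum_l\sup_{\|u\|_{\mathcal H}\le1}\ell_k(y_{il}u)^2\lesssim\beta_k\sum_l\|y_{il}\|_{r,J}^2\lesssim\beta_k.\tag{10}$$
The last sum is finite because $y_i$ is of class $C^r$. The same bound holds for $\eta_{jk}$.

*Step 2: mean and variance.* Put $V_N=\sum_{k\le N}\beta_k^2$. Isserlis's formula and (9) give $\mathbb ER_N=2V_N$.

Write $\vec\xi_k$ and $\vec\eta_{ik}$ for the vectors of $\mathcal H\otimes\mathcal H$ that represent these Gaussian variables. The Gaussian Poincaré inequality bounds $\operatorname{Var}R_N$ by the mean squared norm of
$$\sum_{k\le N}2\xi_k\eta_{ik}\eta_{jk}\,\vec\xi_k+\sum_{k\le N}(\xi_k^2-1)\eta_{jk}\,\vec\eta_{ik}+\sum_{k\le N}(\xi_k^2-1)\eta_{ik}\,\vec\eta_{jk}.$$
Within each of the three sums, the terms are orthogonal in mean square. For the first sum, this holds because the $\vec\xi_k$ are orthonormal. For the other two, let $k\ne k'$. The product $(\xi_k^2-1)(\xi_{k'}^2-1)$ belongs to the fourth Wiener chaos, so it is orthogonal to $\eta_{jk}\eta_{jk'}$ and to $\eta_{ik}\eta_{ik'}$.

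By (10) and Hölder's inequality, each term has mean squared norm $O(\beta_k^2)$. Thus $\operatorname{Var}R_N\lesssim V_N$, and
$$\mathbb P(R_N\le0)\lesssim1/V_N.\tag{11}$$

*Step 3: $V_N$ diverges.* By translating and rescaling one bump function, choose $u_1,\dots,u_n\in C_c^\infty(J')$ with disjoint supports such that
$$\|u_l^{(r)}\|=1,\qquad\|u_l\|\lesssim n^{-r},\qquad\|L^ru_l\|\lesssim n^r.$$
By Lemma 1(a), these functions are orthogonal and uniformly bounded in $\mathcal H$. They are also orthogonal to $\ker A_s$, whose elements vanish on $(s,b)$.

Let $\mathcal P_N$ be the orthogonal projection of $\mathcal H$ onto the span of $e_1,\dots,e_N$. By Lemma 2 and (H₂),
$$\|u_l-\mathcal P_Nu_l\|_{\mathcal H}^2=\sum_{k>N}\langle L^ru_l,e_k\rangle^2\le\mu_{N+1}(s)\|L^ru_l\|^2\lesssim(n^2/N)^r.$$
Let $\mathcal D:\mathcal H\to\mathbb L^2(J')$ be the bounded operator $u\mapsto u^{(r)}$. Take $n=\lfloor c\sqrt N\rfloor$ with $c>0$ small enough that $\|\mathcal D\mathcal P_Nu_l\|\ge1/2$ for all $l$. Then, for large $N$,
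$$\sum_{k\le N}\beta_k\ge\|\mathcal D\mathcal P_N\|_{\rm HS}^2\ge\sum_{l\le n}\frac{\|\mathcal D\mathcal P_Nu_l\|^2}{\|u_l\|_{\mathcal H}^2}\gtrsim\sqrt N.$$
The partial sums of a square summable sequence are $o(\sqrt N)$. Hence $V_N\to\infty$. Choose $N_l$ with $V_{N_l}\ge2^l$, and apply (11) and the Borel–Cantelli lemma. $\square$

### Appendix E. Proof of Theorem 1

The conclusions of Lemmas 3 and 4 are properties of an element of $\mathbb L^2(I^2)$. Since $W^\top$ has the same law as $W$, they hold for both fields and for all admissible quadruples on an event of probability one. By Lusin's theorem, this event contains countably many compact sets of arrays $(Z_{jk})$, whose union has probability one, on each of which $W$ is continuous. Let $\mathcal W$ be the union of their images. It is $\sigma$-compact, and (a) follows from the Cameron–Martin theorem.

For (b), let $(f_w,F_3)$ and $(f_{w^*},F_3^*)$ belong to the class and have the same sub-densities on $(a,\tau)$. All times below lie in $(a,\tau)$.

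*Step 1: the shock.* Put $\gamma=\overline F_3/\|w\|^2$ and $G_j=\gamma^jM_j(\cdot\,;w^\top)$, and define $\gamma^*$ and $G_j^*$ likewise. By (2), $G_1=f_{Y,0}=G_1^*$. By (5) and (6),
$$G_{j+1}=\tfrac14\rho^r\,[G_1,G_j].$$
By induction, $G_j=G_j^*$ for every $j$. Thus, for almost every $t$ and all $j\ge1$,
$$\sum_i\{\gamma(t)\mu_i(t)\}^j\,c_i(t;w^\top)^2=\sum_i\{\gamma^*(t)\mu_i(t)\}^j\,c_i(t;w^{*\top})^2.\tag{12}$$
For almost every $t$, the first coefficient on each side is nonzero. Taking $j$th roots and letting $j\to\infty$ gives $\gamma(t)=\gamma^*(t)$, and continuity extends this to every $t$. Letting $t\downarrow a$ gives $\|w\|=\|w^*\|$. Hence $F_3=F_3^*$.

*Step 2: the moduli.* A finite measure with compact support is determined by its moments, and the $\mu_i(t)$ are distinct. Equation (12) and continuity therefore give
$$|c_i(t;w^\top)|=|c_i(t;w^{*\top})|\qquad\text{for all }i\text{ and }t.\tag{13}$$
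By (1), the two models have the same $\overline F_{1,2}(t,t)$. The derivative of this function is $-\{M_1(t;w)+M_1(t;w^\top)\}/\|w\|^2$. It follows that $M_1(\cdot\,;w)=M_1(\cdot\,;w^*)$. The same induction and moment argument now give
$$|c_i(t;w)|=|c_i(t;w^*)|\qquad\text{for all }i\text{ and }t.\tag{14}$$

*Step 3: the signs.* Fix $t$ and two indices with $c_i(t;w)c_j(t;w)\neq0$. By Lemma 2, there is a rational $s\in(a,t)$ with $e_i^t(s)e_j^t(s)\ne0$. By continuity, there is an interval $J\subset(s,\tau)$ containing $t$ such that $(i,j,s,J)$ is admissible and neither coordinate vanishes on $J$.

By (14), there are constant signs $\sigma_i,\sigma_j$ such that, on $J$,
$$c_i(\cdot\,;w^*)=\sigma_i\,c_i(\cdot\,;w),\qquad c_j(\cdot\,;w^*)=\sigma_j\,c_j(\cdot\,;w).$$
By (13), the numbers $\xi_k^2$ are the same for $w$ and $w^*$. Hence
$$R_N(w^*)=\sigma_i\sigma_j\,R_N(w)\qquad\text{for every }N.$$
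Both $R_{N_l}(w)$ and $R_{N_l}(w^*)$ are eventually positive, so $\sigma_i=\sigma_j$.

All nonzero coordinates at time $t$ are thus multiplied by one common sign. By (4), $w^{*2}=w^2$ almost everywhere on $\{x<y,\ x<\tau\}$. Exchanging the two variables gives the same conclusion on $\{y<x,\ y<\tau\}$. Since the norms are equal, this proves (b). $\square$

### Appendix F. Proof of Theorem 2

Let $\mathcal W_r$ consist of the functions $w$ such that both $w$ and $w^\top$ have the following properties:

- the derivatives $\partial_x^i\partial_y^jw$ with $i,j\le r-1$ are continuous on $[0,1]^2$;
- the map $t\mapsto B_t=\partial_x^{r-1}w(t,\cdot)$ is Hölder continuous of order $1/3$ in the supremum norm;
- property (8) holds with $\rho=1$ and $K=K_r$.

For $w=W_r$, the process $B$ is a Brownian motion with covariance operator $K_r$. Step 1 of Appendix C applies with $\Sigma=h\,\mathrm{Id}$, and the other two properties follow from the Hölder continuity of the Brownian sheet. Adding a smooth function changes $\Delta_lB$ by $O(h)$ and preserves all three properties. This proves (a).

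For (b), put
$$k=\sigma^2K_r,\qquad\nu_t(dy)=\overline F_3(t)f(t,y)\mathbf 1_{\{y>t\}}\,dy.$$
For a tree $\mathsf T$ on $n$ vertices and a finite measure $\nu$, define
$$\mathsf T(\nu)=\int\prod_{\{i,j\}\text{ edge of }\mathsf T}k(y_i,y_j)\;\nu(dy_1)\cdots\nu(dy_n).$$
Let $\mathsf T*\mathsf T'$ be the sum of all trees obtained by joining a vertex of $\mathsf T$ to a vertex of $\mathsf T'$ by a new edge. Extend both definitions by linearity.

*Step 1: brackets of trees.* We show that
$$[\mathsf T(\nu_\cdot),\mathsf T'(\nu_\cdot)]=(\mathsf T*\mathsf T')(\nu_\cdot).\tag{15}$$
Write $\mathsf T(\nu_t)=\Gamma(t,t)$, where $\Gamma(t,s)=\int_{(s,1)^n}\Psi(t,y)\,dy$ and $\Psi$ is the product of the edge factors and of the factors $\overline F_3(t)f(t,y_i)$.

Both $\Psi$ and $\partial_s\Gamma$ are of class $C^{r-1}$. The derivative of order $r-1$ of $\mathsf T(\nu_t)$ therefore differs from $\partial_t^{r-1}\Gamma(t,s)|_{s=t}$ by a $C^1$ function. Moreover, $\partial_t^{r-1}\Gamma$ is locally Lipschitz in $s$. The chain rule when $r\ge2$, and Taylor's formula when $r=1$, give
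$$\Delta_l\,\partial_t^{r-1}\Psi(\cdot,y)=\sigma\Psi(t_l,y)\sum_i\Delta_lB(y_i)+O(h^{2/3}).$$
Hence
$$\Delta_l\,\mathsf T(\nu_\cdot)^{(r-1)}=\langle\alpha_{\mathsf T}(t_l),\Delta_lB\rangle+O(h^{2/3}),$$
where the continuous $\mathbb L^2$-valued map $\alpha_{\mathsf T}$ is defined by
$$\langle\alpha_{\mathsf T}(t),u\rangle=\sigma\int_{(t,1)^n}\Psi(t,y)\sum_iu(y_i)\,dy.$$
On compact sets the squared remainders sum to $O(h^{1/3})$. Also $\langle\alpha_{\mathsf T},K_r\alpha_{\mathsf T'}\rangle=(\mathsf T*\mathsf T')(\nu_t)$. Thus (8) gives (15).

*Step 2: stars.* Let $\bullet$ be the tree with one vertex, and let $u_\nu(y)=\int k(y,y')\,\nu(dy')$. We claim that for each $j\ge1$, the integral $\int u_\nu^j\,d\nu$ is a linear combination of iterated $*$-products of $j+1$ copies of $\bullet$, evaluated at $\nu$, with coefficients that depend only on $j$.

By weak continuity, it suffices to treat $\nu=\sum_lm_l\delta_{y_l}$ with finite support. Choose Euclidean vectors with $v_l\cdot v_{l'}=k(y_l,y_{l'})$, and put $\nu^z=\sum_lm_le^{v_l\cdot z}\delta_{y_l}$. Then
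$$\nabla_z\mathsf T(\nu^z)\cdot\nabla_z\mathsf T'(\nu^z)=(\mathsf T*\mathsf T')(\nu^z).$$

Let $F(z)=\bullet(\nu^z)$. The method of characteristics gives a smooth local solution of
$$\partial_sV+\tfrac12\nabla V\cdot\nabla V=0,\qquad V(0,\cdot)=F,$$
and this solution satisfies $\nabla V(s,z+s\nabla F(z))=\nabla F(z)$. Consequently,
$$\frac{d^j}{ds^j}F\big(z+s\nabla F(z)\big)\Big|_{s=0}=(\partial_s+\nabla V\cdot\nabla)^jF\Big|_{s=0}.$$
At $z=0$, the left side is $\int u_\nu^j\,d\nu$. Expand the right side, replacing each $\partial_sV$ by $-\frac12\nabla V\cdot\nabla V$. At $s=0$ we have $V=F$, and the expansion has the claimed form.

*Step 3: inversion.* Consider two members of the class with the same sub-densities on $(0,\tau)$, and fix $t<\tau$. By (2), $f_{Y,1}$ is $\bullet(\nu_\cdot)$ plus a $C^r$ function. By (5), (15) and Step 2, the integrals $\int u_{\nu_t}^j\,d\nu_t$, $j\ge1$, agree in the two models.

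On $(t,1)$, the function $u_{\nu_t}$ is bounded and bounded away from zero. The image of $\nu_t$ under $u_{\nu_t}$ is therefore the same in both models, and so is its total mass $M$.

Let $q_0:(0,M)\to(t,1)$ be the quantile function of $\nu_t$, and put $q=\sigma^{2/(2r-1)}q_0$. On $(0,\infty)^2$, the kernel $K_r$ is symmetric, positive, nondecreasing in each variable and homogeneous of degree $2r-1$. In particular, it increases strictly when both variables do. The quantile function of the image measure is
$$z\longmapsto\int_0^MK_r(q(z),q(z'))\,dz'.$$
Let $q^*$ be the counterpart of $q$ in the second model, and let $\omega=\operatorname{sign}(q-q^*)$. Since the image measures are equal and $K_r$ is symmetric,
$$\iint\{\omega(z)+\omega(z')\}\,\big\{K_r(q(z),q(z'))-K_r(q^*(z),q^*(z'))\big\}\,dz\,dz'=0.$$
The integrand is nonnegative, and it is positive when $\omega(z)=\omega(z')\ne0$. Hence $q=q^*$. Letting $z\uparrow M$ identifies $\sigma$, and therefore $\nu_t$.

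By (1) and (2), the hazard rate of $X_3$ is $\{f_{Y,1}(t)-\bullet(\nu_t)\}/\overline H(t)$. This identifies $F_3$ on $(0,\tau)$, and then $f(t,y)$ for $y>t$. The same argument applied to $f_{Y,0}$ and $w^\top$ identifies $f(x,t)$ for $x>t$. $\square$

### Appendix G. Proof of Proposition 1

(a) By Theorem 1 or 2 and Lusin's theorem, $\Pi$ is carried by a Borel subset of a Polish space on which the map from $\theta$ to the observed law is injective. An injective Borel map between standard Borel spaces has a Borel inverse on its range (Kechris, 1995, Section 15.A).

The observed law is almost surely the limit of the empirical laws. Hence $\theta$ is almost surely a measurable function of the infinite sample. By martingale convergence, $\Pi(O\mid S_n)\to\mathbf 1_O(\theta)$ almost surely, for all $O$ in a countable base of open sets. Since $d\le3$, Fubini's theorem gives (a).

(b) Let $w=w_0+W$ and let $w^{m,p}$ be its truncation. Then
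$$\mathbb E\|w-w^{m,p}\|^2\lesssim\sum_{j>m\wedge p}\lambda_j^{-r}=o(1/n),\qquad
\big\|\sqrt{f_w}-\sqrt{f_{w^{m,p}}}\big\|\le\frac{2\|w-w^{m,p}\|}{\|w\|}.$$

Consider the two joint laws of $(w,F_3,S_n)$ in which the sample is generated from $f_w$ and from $f_{w^{m,p}}$. The squared Hellinger distance does not increase under censoring and is subadditive over independent observations. The total variation distance $\epsilon_n$ between these joint laws therefore satisfies
$$\epsilon_n\le\mathbb E\min\big\{1,\ 2\sqrt n\,\|w-w^{m,p}\|/\|w\|\big\}\longrightarrow0.$$
The two conditional laws of $(w,F_3)$ given $S_n$ differ in total variation by at most $2\epsilon_n$ on average. Hence
$$\mathbb E\int d(\theta^*,\theta)\,\Pi_{m,p}(d\theta^*\mid S_n)\le\mathbb E\int d(\theta^*,\theta)\,\Pi(d\theta^*\mid S_n)+\mathbb E\|f_{w^{m,p}}-f_w\|_1+6\epsilon_n.$$
All three terms tend to zero. $\square$

### Appendix H. Proof of Proposition 2

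Choose a smooth $g\ge0$ with compact support in $\{(x,y)\in I^2:x>y\}$, such that $|\partial_xg|<1$ and $g(t_0,\cdot)\not\equiv0$. Set
$$Uw(x,y)=w\big(x+g(x,y),\,y\big)\sqrt{1+\partial_xg(x,y)}.$$
For each $y$, the map $x\mapsto x+g(x,y)$ is an increasing diffeomorphism of $I$ that fixes every $x\le y$. Thus $U$ is unitary, and $(f_{Uw},F_3)$ has the same sub-densities (2) as $(f_w,F_3)$.

The two priors therefore give the data the same law. The posterior under $\Pi'$ is the image of the posterior under $\Pi$ by the isometry $(f_w,F_3)\mapsto(f_{Uw},F_3)$. By Proposition 1, the two posteriors concentrate at $(f_w,F_3)$ and at $(f_{Uw},F_3)$. The corresponding values of $\overline F_T(t_0)$ differ by
$$\overline F_3(t_0)\int_I\int_{t_0}^{t_0+g(t_0,y)}f_w(x,y)\,dx\,dy.$$
This is positive almost surely, because $w=w_0+W$ is nonzero almost everywhere. $\square$
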